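# Tight Regret Bounds for Stackelberg Security Games with Side Information and Unknown Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in Stackelberg security games with side information when the leader does not know her opponents. Each follower has one of $K$ *unknown* utility functions from a class of size $N$, and the leader sees only which of $n$ targets is attacked. Previous no-regret algorithms for this feedback are given the $K$ utility functions, and in general Stackelberg games this knowledge is necessary. We show that in security games it is not. Our algorithm has regret $\mathrm{poly}(n,K)\cdot T^{2/3}\log^{1/3}(NT)$, both with adversarial contexts and stochastic followers and with stochastic contexts and adversarial followers. It needs no separation between types and no lower bound on their frequencies. We prove a matching lower bound with three targets and six types, so not knowing the followers raises the optimal regret exponent from $1/2$ to exactly $2/3$. The upper bound rests on a dichotomy: any belief about the follower either can be refuted by testing a few strategies, or is concentrated on types whose behavior spans few dimensions. We extend the result to unknown leader utilities, to multi-item pricing, and to arbitrary Stackelberg games in which the leader can offer payments.

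## 1 Introduction

In a *Stackelberg security game*, a leader commits to a randomized patrol, and a follower observes it and picks a target to attack. The leader usually faces several *follower types*: one poacher is after ivory, another after bushmeat, and they differ in how much they fear arrest. Payoffs also move with *side information* such as the season or the weather. At the end of a round the leader learns which target was attacked, but not by whom or why. This is called *bandit feedback*.

Balcan et al. (2015) gave the first no-regret algorithms for this feedback, Harris et al. (2024) added side information, and Balcan et al. (2026) obtained the optimal $\tilde O(T^{1/2})$ rate over $T$ rounds. All three assume that the leader is handed the exact utility function of every type. This is a strong assumption, since she never sees a follower's payoff and cannot even tell which attacks came from the same type.

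Bollini et al. (2026) showed that the assumption cannot be dropped in general Stackelberg games. The difficulty is easy to see. Suppose that one type cooperates when a parameter of the leader's strategy is above $c$, and an equally likely type cooperates when it is below $c+2^{-L}$. Outside a hidden interval of length $2^{-L}$, the feedback does not depend on $c$. This leaves open whether the assumption is needed in security games, the application that motivated the model.

**Our contributions.** We show that it is not needed, and we determine the price of removing it. The leader is told only a number $K$ and a class $\Theta$ of $N$ candidate types. The class may be exponentially large, for example all utilities that are linear in the context and have $L$-bit coefficients. With $n$ targets, our algorithm has regret

$$O\big(n^4K^9\,T^{2/3}\log^{1/3}(NT)\big)$$

in both settings of Balcan et al. (2026) (Theorems 3.4 and 3.5). The bound holds for any number of resources and any downward-closed scheduling constraints. Types may be arbitrarily rare or arbitrarily similar, and the optimal strategy may lie in an arbitrarily small best-response region. To our knowledge, no sublinear regret bound polynomial in the description length was known for several unknown attacker types, even without side information. Running the algorithm of Balcan et al. (2026) on all of $\Theta$ gives regret polynomial in $N$, which is exponential in that length.

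We also prove a lower bound of order $T^{2/3}(\log N/\log T)^{1/3}$ with three targets, one resource and six types (Theorem 3.7). Hence the exponents of both $T$ and $\log N$ are optimal. For regret polynomial in the description length, the picture is now as follows.

| Follower utilities | Games | Optimal dependence on $T$ |
|---|---|---|
| Known | All | $\tilde\Theta(T^{1/2})$ (Balcan et al., 2026) |
| Unknown | All | No sublinear regret (Bollini et al., 2026) |
| Unknown | Security games | $\tilde\Theta(T^{2/3})$ (this paper) |

Our algorithm does not try to identify the types. Its analysis uses a structural result about the leader's *belief* over $\Theta$ (Theorem 3.2). Either the belief predicts something about a few strategies that no mixture of $K$ types can match, or it is concentrated on types whose behavior spans $\mathrm{poly}(n,K)$ dimensions. In the first case the leader can gain information. In the second she is essentially back in the linear setting of Balcan et al. (2026).

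The same argument handles an unknown leader utility (Section 3.3). In Section 4 we apply it to multi-item pricing and to general Stackelberg games with payments. Our results concern regret: like earlier algorithms for this problem, ours takes exponential time in the worst case.

### 1.1 Related work

**Learning in Stackelberg games.** Learning from a *single* unknown follower was studied by Letchford et al. (2009), Blum et al. (2014), Peng et al. (2019) and Haghtalab et al. (2022), and with contexts by Feng et al. (2025). These methods rely on every response coming from the same utility function. With several types, Bernasconi et al. (2023) and Personnat et al. (2025) assume known utilities. Balcan et al. (2025) also assume that the type is revealed after each round. Bollini et al. (2026) allow unknown utilities, and their positive result requires revealed types. The "water-filling" path that we associate with an attacker is classical (Kiekintveld et al., 2009).

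**Learning from aggregate demand.** For pricing one item to finitely many unknown stochastic buyer types, $\tilde O(T^{1/2})$ regret is possible (Cesa-Bianchi et al., 2019; Lykouris et al., 2025). With *exact* queries, one can reconstruct sparse coverage functions (Chakrabarty and Huang, 2012) and mixtures of unit-demand bids (Goldberg et al., 2022). We borrow from such algorithms the idea of growing atoms one coordinate at a time. With noisy answers, recovering individual weights can be badly conditioned, as in population recovery (Wigderson and Yehudayoff, 2016), so we avoid recovering them. The fact that a $K$-atomic measure has moment matrices of rank at most $K$ is standard (Lindsay, 1989). Lemma A.1 makes it quantitative by passing to a chain or an antichain.

**Sparse and structured bandits.** Our problem is a $K$-sparse linear bandit in dimension $N$. The $T^{2/3}$ bounds for such problems (Hao et al., 2020) need a well-conditioned exploration distribution. None exists here, because two candidates may behave differently only on a tiny set. The outer loop of our algorithm is not new. It is exploration by optimization (Lattimore and György, 2021), in the form given by Xu and Zeevi (2023) and extended to partly adversarial environments by Liu et al. (2025). It reduces regret to an information ratio (Russo and Van Roy, 2016), and our contribution is to bound that ratio.

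## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta(A)$ for the distributions on a finite set $A$, and $\mathrm{TV}$ for total variation distance. Inequalities between vectors are coordinatewise. A set of nonnegative vectors is *downward closed* if, together with $x$, it contains every $x'$ with $0\le x'\le x$.

In round $t\in[T]$ the leader observes a context $z_t\in\mathcal Z$. (We take $\mathcal Z$ countable to avoid questions of measurability.) She commits to a *coverage vector* $x_t\in\mathcal X\subseteq[0,1]^n$, whose $j$-th entry is the probability that target $j$ is protected. The set $\mathcal X$ is convex, compact and downward closed, with nonempty interior. This holds whenever every target can be protected and every subset of a feasible patrol is feasible.

A *follower type* $\theta$ consists of functions $r_j(z)\in\mathbb R$ and $s_j(z)>0$ for $j\in[n]$. Attacking target $j$ gives the follower expected utility

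$$r_j(z)-s_j(z)\,x_j .$$

Not attacking, which we call action $0$, gives utility $0$. Followers who always attack are the special case $r_j>s_j$. The follower plays a best response $b_\theta(z,x)\in\{0,\dots,n\}$, with ties broken in an arbitrary fixed way. The leader's expected utility $u(z,x,j)\in[0,1]$ is continuous in $x$ and, until Section 3.3, known. We abbreviate $u_\theta(z,x)=u(z,x,b_\theta(z,x))$.

The leader knows $K$ and a finite class $\Theta$ with $|\Theta|=N\ge2$. The followers $f_1,\dots,f_T$ come from an **unknown** set $S\subseteq\Theta$ with $|S|\le K$. After round $t$ she observes only $b_{f_t}(z_t,x_t)$. Types may depend on the context in any way. If $r_j$ and $s_j$ are linear in $z\in\mathbb R^d$ with $L$-bit coefficients, then $\log N\le 2ndL$.

The leader does not know how ties are broken, so we compare her with policies that do not rely on them.

**Definition 2.1 (Regret).** A policy $\pi:\mathcal Z\to\mathcal X$ is *strict* if, in every context $z$, each type in $S$ has a unique best response to $\pi(z)$. The regret is

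$$R(T)=\sup_{\pi\text{ strict}}\ \mathbb E\sum_{t=1}^T\Big[u_{f_t}(z_t,\pi(z_t))-u_{f_t}(z_t,x_t)\Big].$$

No algorithm can compete with all policies when both contexts and followers are adversarial (Harris et al., 2024). We therefore treat the two settings in which one of the sequences is stochastic.

Call $x$ *generic* in context $z$ if it lies in the interior of $\mathcal X$ and no type in $\Theta$ is indifferent between two actions at $x$. The other interior points lie on finitely many hyperplanes.

**Definition 2.2 (Representative strategies).** $E_z$ is a finite set of generic strategies with the following property. For every generic $x$, some $x'\in E_z$ induces the same response as $x$ from every type in $\Theta$, and satisfies $|u(z,x,j)-u(z,x',j)|\le1/T$ for all $j$.

Such a set exists because there are finitely many response profiles and $u$ is bounded. Generic strategies are dense in $\mathcal X$ and $u$ is continuous. So for every strict policy $\pi$ and context $z$, some $x'\in E_z$ satisfies

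$$u_\theta(z,x')\ge u_\theta(z,\pi(z))-2/T\qquad\text{for all }\theta\in S.\tag{1}$$

When the context is fixed we drop it from the notation. For $\mu\in\Delta(\Theta)$, let $D_\mu(x)$ be the distribution of $b_\theta(x)$ for $\theta\sim\mu$, and let $V_\mu(x)=\mathbb E_{\theta\sim\mu}\,u_\theta(x)$. We call $\mu$ *$K$-sparse* if its support has at most $K$ elements.

## 3 A reduction to few dimensions

A *hypothesis* $h$ consists of a set $S_h\subseteq\Theta$ of at most $K$ types and a policy $\pi_h$ with $\pi_h(z)\in E_z$. Algorithm 1 keeps a distribution $\rho_t$ over a finite set $\mathcal H$ of hypotheses. In each round it chooses a distribution $q$ over strategies, together with an update rule $\phi$. The rule maps each pair (strategy, response) to a new distribution over $\mathcal H$ with full support. The two are chosen so that any regret against a hypothesis is paid for by an increase in that hypothesis's weight.

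> **Algorithm 1: Learning with unknown followers**
>
> **Input:** hypotheses $\mathcal H$, learning rate $\eta>0$. Let $\rho_1$ be uniform on $\mathcal H$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $z=z_t$. For $q\in\Delta(E_z)$ and an update rule $\phi$, define
> $$\Phi_{h,\theta}(q,\phi)=\mathbb E_{x\sim q}\left[u_\theta(z,\pi_h(z))-u_\theta(z,x)-\frac1\eta\log\frac{\phi(h\mid x,b_\theta(z,x))}{\rho_t(h)}\right].$$
> 2. Choose $(q,\phi)$ minimizing $\max_{h\in\mathcal H,\ \theta\in S_h}\Phi_{h,\theta}(q,\phi)$ to within $1/T$.
> 3. Commit to $x_t\sim q$, observe the response $j_t$, and set $\rho_{t+1}=\phi(\cdot\mid x_t,j_t)$.

By minimax duality, it is enough to analyze one round of a Bayesian problem. In that problem each hypothesis predicts a $K$-sparse distribution for the next follower. The leader's belief $\bar\mu$ is the average of these predictions, and it can be spread over all of $\Theta$. The following quantity measures how visibly $\bar\mu$ fails to be sparse.

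**Definition 3.1 (Visible distance from sparsity).** For a fixed context and $\bar\mu\in\Delta(\Theta)$, let

$$\omega(\bar\mu)=\max_{\substack{X\subseteq E\\ 1\le|X|\le(K+1)^2}}\ \ \min_{\mu\ K\text{-sparse}}\ \ \max_{x\in X}\ \mathrm{TV}\big(D_\mu(x),D_{\bar\mu}(x)\big).$$

If $\omega(\bar\mu)$ is large, then playing the strategies in $X$ is informative whichever hypothesis is true. Our main structural result covers the other case.

**Theorem 3.2 (Dichotomy).** *Let $A=128n^3K^7$ and $m=4n^2K^4$. For every context and every $\bar\mu\in\Delta(\Theta)$, there is a set $\Theta'\subseteq\Theta$ such that*

1. *$\bar\mu(\Theta\setminus\Theta')\le A\cdot\omega(\bar\mu)$, and*
2. *the functions $u_\theta:E\to[0,1]$ with $\theta\in\Theta'$ span a space of dimension at most $m$.*

Neither constant depends on $N$ or on $\mathcal X$. The proof, in Appendix A, has three steps.

- Each type traces a monotone polygonal path through coverage space, and it attacks the target through whose face the path leaves the box $[0,x]$. The visible part of the path is determined by at most $n+1$ marker points. Each marker lies in one of $n+1$ fixed slices of strategy space.
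- Within a slice, the probability of the corresponding response is a multivariate distribution function. Products of observable indicators are therefore observable. If $\bar\mu$ had more than $K^2$ heavy cells in a slice, we could build an observable square that vanishes on any $K$ given types but has large mean under $\bar\mu$.
- A distribution function cannot reveal mass that lies outside every small collection of feasible boxes. But each marker lies just beside the preceding segment of its path, so following the heavy segments from the origin accounts for almost all the mass.

The dichotomy is the only property of security games that the regret analysis uses.

**Theorem 3.3.** *Suppose the two conclusions of Theorem 3.2 hold, for every context and every $\bar\mu$, with some constants $A,m\ge1$. Let $B=25A^2m^2\big(m+(K+1)^2\big)$ and $H\ge\max\{1,\log|\mathcal H|\}$, and run Algorithm 1 with $\eta=(H/T)^{2/3}B^{-1/3}$. Then for every $h\in\mathcal H$, and every sequence of contexts and followers $f_t\in S_h$,*

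$$\mathbb E\sum_{t=1}^T\Big[u_{f_t}(z_t,\pi_h(z_t))-u_{f_t}(z_t,x_t)\Big]\le3(BH)^{1/3}\,T^{2/3}+1 .$$

*Both $z_t$ and $f_t$ may be chosen adversarially as functions of the previous rounds.*

### 3.1 Adversarial contexts and stochastic follower types

Suppose that $z_t$ is chosen by an adaptive adversary, and that $f_t$ is then drawn independently from an unknown distribution on $S$. We use the following hypothesis set $\mathcal H^\star$. A hypothesis lists $K$ types from $\Theta$, with repetition allowed, and gives them weights that are nonnegative multiples of $1/T$ and sum to one. The set $S_h$ consists of the listed types. In each context $z$, the policy $\pi_h$ plays a strategy in $E_z$ that is optimal for the weighted mixture. Thus $\log|\mathcal H^\star|\le K\log(N(T+1))$.

**Theorem 3.4.** *With adversarial contexts and stochastic follower types, Algorithm 1 run on $\mathcal H^\star$ has regret $R(T)=O\big(n^4K^9\,T^{2/3}\log^{1/3}(NT)\big)$.*

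### 3.2 Stochastic contexts and adversarial follower types

Now suppose that the contexts are i.i.d. from an unknown distribution, and that $f_1,\dots,f_T\in S$ is an arbitrary sequence fixed in advance. A type may be absent for a long time and then become dominant, so there is no fixed mixture to estimate. However, the best policy depends only on the empirical frequencies of the types, and these define a member of $\mathcal H^\star$. The same algorithm therefore applies.

**Theorem 3.5.** *With stochastic contexts and adversarial follower types, Algorithm 1 run on $\mathcal H^\star$ has regret $R(T)=O\big(n^4K^9\,T^{2/3}\log^{1/3}(NT)\big)$.*

### 3.3 Extension to unknown leader utilities

The leader need not know her own payoffs either. Suppose that $u$ is an unknown member of a finite class $\mathcal V$ of $[0,1]$-valued utility functions that are affine in $x$. Besides the response $j_t$, the leader observes a payoff in $[0,1]$ with conditional mean $u(z_t,x_t,j_t)$.

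**Corollary 3.6.** *In both of the settings above, a variant of Algorithm 1 has regret $R(T)=O\big(n^6K^9\,T^{2/3}\log^{1/3}(N|\mathcal V|T)\big)$.*

### 3.4 A matching lower bound

With known types, the leader can learn what she needs by playing nearly optimal strategies. With unknown types she cannot. Two rare types can cancel each other along a line of nearly optimal strategies, and differ from this pattern only in a thin wedge at an unknown position. Moving away from the line widens the wedge, but costs utility at the same rate.

**Theorem 3.7.** *For every $d\ge1$ and $T\ge1000d$, there is a security game with three targets, one resource, $d$ contexts, $K=6$ and $\log N=O(d\log T)$ in which every algorithm has*

$$R(T)\ge d^{1/3}\,T^{2/3}/300$$

*for some $S$. The contexts are a fixed sequence, and the followers are i.i.d.*

For constant $n$ and $K$, Theorem 3.4 is therefore tight up to a factor of $O(\log^{1/3}T)$. Taking $d=1$ shows that $T^{2/3}$ is unavoidable even without side information. By averaging over the follower sequence, it is also unavoidable in the setting of Theorem 3.5.

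## 4 Other applications

### 4.1 Multi-item pricing with side information

A seller posts prices $x\in[0,1]^n$ for $n$ items. A unit-demand buyer has values $r_j(z)$ and price sensitivities $s_j(z)>0$. He buys an item maximizing $r_j(z)-s_j(z)x_j$, or nothing if all of these are negative. The seller sees only what was bought. This is the model of Section 2 with $\mathcal X=[0,1]^n$, $u(z,x,j)=x_j$ and $u(z,x,0)=0$.

**Corollary 4.1.** *Against $K$ unknown buyer types from a class of size $N$, the seller can obtain regret $O\big(n^4K^9\,T^{2/3}\log^{1/3}(NT)\big)$. This holds with adversarial contexts and stochastic buyers, and with stochastic contexts and adversarial buyers.*

In contrast, treating a grid of price vectors as separate arms gives an exponent of $T$ that tends to one as $n$ grows.

### 4.2 General Stackelberg games with payments

Consider an arbitrary finite Stackelberg game with side information. The leader has action set $\mathcal A_l$ and payoffs in $[0,1]$. The follower has actions $\{0,\dots,n\}$, and type $\theta$ has payoffs $w_\theta(z,a,j)\in[-1,1]$. Suppose that, along with her mixed strategy, the leader may announce bonuses $\beta\in[0,6]^{n+1}$. She pays $\beta_j$ to a follower who plays $j$, and payments count against her utility. The benchmark ranges over all strict policies, including those that never pay.

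**Theorem 4.2.** *In any Stackelberg game with payments and $K$ unknown follower types from a class of size $N$, Algorithm 1 has regret $O\big(n^{2/3}K^{17/3}\,T^{2/3}\log^{1/3}(NT)\big)$ in both settings.*

Thus bounded payments remove the obstacle found by Bollini et al. (2026). The bound does not depend on $|\mathcal A_l|$ except through $\log N$.

## 5 Conclusion

A leader in a security game can achieve no regret without knowing the followers' utilities and without ever seeing their types. The optimal rate is $T^{2/3}$ up to logarithmic factors, with polynomial dependence on the numbers of targets and types.

Several questions remain. We have not optimized the exponents of $n$ and $K$, and we do not know their true values. Our class $\Theta$ is finite, and real-valued parameters would call for a benchmark with a margin. Finally, the offline problem is NP-hard (Li et al., 2016), and it would be useful to know whether our rates can be obtained in polynomial time given an offline solver.

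## A Appendix for Section 3: A reduction to few dimensions

In Sections A.1 and A.2 we fix a context and a belief $\bar\mu$, and write $\omega=\omega(\bar\mu)$. "Mass" always means $\bar\mu$-mass.

### A.1 Observable distribution functions

Call a set $Z\subseteq\Theta$ *observable* if it is empty, or equals $\{\theta:b_\theta(x)=j\}$ for some $x\in E$ and some action $j$. In the second case, for every $\mu$,

$$|\mu(Z)-\bar\mu(Z)|\le\mathrm{TV}(D_\mu(x),D_{\bar\mu}(x)).$$

By Definition 2.2, any generic $x$ may be used to show that a set is observable.

**Lemma A.1.** *Let $\mathcal O\subseteq\mathbb R^n_{\ge0}$ be downward closed, and let $y$ map a subset of $\Theta$ into $\mathbb R^n_{\ge0}$. Suppose that $Z_v=\{\theta:y(\theta)\le v\}$ is observable for every $v\in\mathcal O$. Let $\delta>4(K+1)\omega$. Call a point heavy if the types mapped to it have mass at least $\delta$, and light otherwise. Then:*

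*(a) At most $K^2$ points of $\mathcal O$ are heavy.*

*(b) For every $v\in\mathcal O$, the types in $Z_v$ that are mapped to light points have mass at most $4nK^4\delta$.*

*Proof.* A *grid* is a product $G=G_1\times\dots\times G_n$ of finite sets of nonnegative numbers. The *cell* $P_g$ of $g\in G$ is the set of types $\theta$ for which $g$ is the least grid point with $y(\theta)\le g$. The cells are disjoint, and for $g,g'\in G$,

$$P_g\subseteq Z_{g'}\ \text{ if }g\le g',\qquad P_g\cap Z_{g'}=\emptyset\ \text{ otherwise.}\tag{2}$$

**Claim.** In any grid, at most $K^2$ points $g\in G\cap\mathcal O$ have $\bar\mu(P_g)\ge\delta$.

Suppose there are $K^2+1$ such points. By Dilworth's theorem, some $K+1$ of them, say $g_1,\dots,g_{K+1}$, form an antichain or an increasing chain. Define functions on $\Theta$ as follows.

- For an antichain, let $\Lambda_p=\mathbf 1_{Z_{g_p}}$.
- For a chain, let $\Lambda_1=\mathbf 1_{Z_{g_1}}$ and $\Lambda_p=\mathbf 1_{Z_{g_p}}-\mathbf 1_{Z_{g_{p-1}}}$ for $p\ge2$.

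By (2), in both cases $\Lambda_p$ equals $1$ on $P_{g_p}$ and $0$ on $P_{g_{p'}}$ for $p'\ne p$.

Each intersection $Z_{g_p}\cap Z_{g_{p'}}$ equals $Z_{\min(g_p,g_{p'})}$, where the minimum is coordinatewise. It is observable because $\mathcal O$ is downward closed. Let $X\subseteq E$ contain a witnessing strategy for each nonempty intersection, so that $1\le|X|\le(K+1)^2$.

Now let $\mu$ be any $K$-sparse distribution. We have $K+1$ functions and at most $K$ support points. So there is a unit vector $c\in\mathbb R^{K+1}$ such that $\Lambda=\sum_pc_p\Lambda_p$ vanishes on the support of $\mu$. Then

$$\mathbb E_\mu\Lambda^2=0,\qquad\mathbb E_{\bar\mu}\Lambda^2\ge\sum_pc_p^2\,\bar\mu(P_{g_p})\ge\delta .$$

Write $\Lambda=\sum_pc'_p\mathbf 1_{Z_{g_p}}$, where $\|c'\|_1\le2\|c\|_1\le2\sqrt{K+1}$. Expanding the square gives

$$\delta\le\sum_{p,p'}c'_pc'_{p'}\,(\bar\mu-\mu)(Z_{g_p}\cap Z_{g_{p'}})\le4(K+1)\max_{x\in X}\mathrm{TV}(D_\mu(x),D_{\bar\mu}(x)).$$

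The set $X$ does not depend on $\mu$. Hence $\delta\le4(K+1)\omega$, a contradiction. This proves the claim.

For (a), apply the claim to the grid in which $G_i$ is the set of all values taken by $y_i$.

For (b), consider only the types in $Z_v$. The mass of a *prefix* $(a_1,\dots,a_l)$ is the mass of those types whose first $l$ coordinates equal it. A prefix is heavy if this mass is at least $\delta$, and light otherwise. If the empty prefix is light, we are done.

The prefixes of length $l$ are cells of a grid. In each coordinate $i\le l$ this grid uses all values of $y_i$ that are at most $v_i$, and in each coordinate $i>l$ it uses $\{v_i\}$. All its points are at most $v$, so they lie in $\mathcal O$. By the claim, there are at most $K^2$ heavy prefixes of each length.

Fix a heavy prefix of length $l-1$. Its light extensions of length $l$ have total mass less than $2\delta(K^2+1)$. Otherwise, scan them in increasing order of the $l$-th coordinate, and cut whenever the mass since the last cut reaches $\delta$. Each group has mass below $2\delta$, so we obtain at least $K^2+1$ groups. Using the cut points as $G_l$ in the grid above gives $K^2+1$ cells of mass at least $\delta$, contrary to the claim.

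Every light point has a shortest light prefix, and this prefix extends a heavy one. The mass in (b) is therefore at most $n\cdot K^2\cdot2\delta(K^2+1)\le4nK^4\delta$. ∎

### A.2 Proof of Theorem 3.2

Let
$$\mathcal O=\{a\ge0:\ a+\tau\mathbf 1\in\mathcal X\text{ for some }\tau>0\}.$$
This set is downward closed and contains the origin. It is relatively open in the nonnegative orthant, and its strictly positive points form the interior of $\mathcal X$.

**Step 1: Paths.** For a type $\theta=(r,s)$ and $\lambda\ge0$, define $\gamma_\theta(\lambda)\in\mathbb R^n_{\ge0}$ by

$$\gamma_\theta(\lambda)_j=\max\{r_j-\lambda,\,0\}/s_j .$$

This is the least coverage that holds the type's utility down to $\lambda$. Let $x$ be generic and $j\in[n]$. All coordinates of $x$ are positive, so

$$b_\theta(x)=j\iff\text{for some }\lambda>0:\ \ \gamma_\theta(\lambda)_j=x_j\ \text{ and }\ \gamma_\theta(\lambda)_l<x_l\ \text{ for all }l\ne j,\tag{3}$$

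$$b_\theta(x)=0\iff\gamma_\theta(0)_l<x_l\ \text{ for all }l.\tag{4}$$

The only possible value of $\lambda$ in (3) is $r_j-s_jx_j$.

Let $\lambda_1>\dots>\lambda_k$ be the distinct positive values among $r_1,\dots,r_n$, and let $\lambda_{k+1}=0$. As $\lambda$ decreases from $\lambda_1$ to $0$, the point $\gamma_\theta(\lambda)$ moves monotonically from the origin to the *terminal point* $\gamma_\theta(0)$. It moves along the half-open line segments

$$\{\gamma_\theta(\lambda):\lambda_{p+1}<\lambda\le\lambda_p\},\qquad p=1,\dots,k.$$

If $k=0$, there are no segments and the terminal point is the origin. Call a segment *visible* if it starts in $\mathcal O$. The visible segments of a type form an initial run of its path.

The *ray* of a segment is the half-line that has the same starting point and contains the segment. On the $p$-th segment, each coordinate $j$ with $r_j=\lambda_p$ starts at zero and increases. The smallest such $j$ is the *label* of the ray, and it is determined by the ray alone. From now on we consider only the finitely many rays of visible segments of types in $\Theta$.

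**Step 2: Markers.** For a ray $\ell$, consider the end points of the segments whose ray is $\ell$, and keep those that lie in $\mathcal O$. They are totally ordered, and $\mathcal O$ is relatively open. So we can fix $v^\ell\in\mathcal O$ that exceeds all of them strictly in every coordinate. Fix also a strictly positive $v^0\in\mathcal O$.

For $\xi>0$, the *marker* of a ray with label $j$ is the pair $(j,y)$, where $y$ is the point of the ray with $y_j=\xi$. As $\xi\to0$, this point tends to the start of the ray. Two distinct rays with the same label $j$ meet in at most one point: if they lay on one line, both would start where coordinate $j$ vanishes, and they would coincide. Since $\Theta$ is finite, we can therefore fix $\xi>0$ with the following properties.

- For every type and every $j$, we have $r_j-s_j\xi\neq0$, and $r_j-s_j\xi>0$ exactly when $r_j>0$.
- The marker of the ray of every visible segment lies on that segment and in $\mathcal O$.
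- The marker of a ray starting at the origin is at most $v^0$. If a visible segment follows a segment with ray $\ell$, then its marker is at most $v^\ell$.
- Distinct rays have distinct markers.

Define $y^0(\theta)=\gamma_\theta(0)$. For $j\in[n]$, define $y^j(\theta)=\gamma_\theta(r_j-s_j\xi)$ whenever $r_j>0$.

The *markers of a type* $\theta$ are the markers of its visible segments in order, followed by $(0,y^0(\theta))$ if the terminal point lies in $\mathcal O$. Every one of them has the form $(j,y^j(\theta))$.

Each map $y^j$ satisfies the hypothesis of Lemma A.1. To see this, let $v\in\mathcal O$.

- For $j=0$, take a generic $x$ slightly above $v$ in every coordinate. By (4), $\{\theta:y^0(\theta)\le v\}=\{\theta:b_\theta(x)=0\}$.
- For $j\ge1$ and $v_j<\xi$, the set $\{\theta:y^j(\theta)\le v\}$ is empty.
- For $j\ge1$ and $v_j\ge\xi$, take $x_j=\xi$ and $x_l$ slightly above $v_l$ for $l\ne j$. This point lies in the interior of $\mathcal X$. It can be chosen generic, because the only ties that involve $x_j$ alone are excluded by the choice of $\xi$. By (3), $\{\theta:y^j(\theta)\le v\}=\{\theta:b_\theta(x)=j\}$.

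**Step 3: Most types have only heavy markers.** Let $\delta>4(K+1)\omega$. Call a marker $(j,y)$ heavy if $y$ is a heavy point for the map $y^j$, and call a ray heavy if its marker is heavy. By Lemma A.1(a), there are at most $nK^2$ heavy rays and at most $K^2$ heavy terminal points in $\mathcal O$. Let $\Theta'$ be the set of types all of whose markers are heavy.

Take $\theta\notin\Theta'$, and let $(j,y^j(\theta))$ be its first light marker. If this is the first marker of $\theta$, then $y^j(\theta)\le v^0$. Otherwise the preceding marker belongs to a heavy ray $\ell$, and $y^j(\theta)\le v^\ell$.

There are $n+1$ choices of $j$ and at most $nK^2+1$ choices of the upper bound. Applying Lemma A.1(b) to each pair gives

$$\bar\mu(\Theta\setminus\Theta')\le(n+1)(nK^2+1)\cdot4nK^4\delta\le16n^3K^6\delta.\tag{5}$$

**Step 4: These types span few dimensions.** A *piece* of a type is the intersection of one of its visible segments with $\mathcal O$. For a piece $e$, let $\chi_e(x,j)=1$ if $e$ contains a point $y$ with $y_j=x_j$ and $y_l<x_l$ for all $l\ne j$. Let $\chi_e(x,j)=0$ otherwise.

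For generic $x$, the point in (3) is at most $x$, so it lies in $\mathcal O$. It belongs to exactly one segment. Hence $\mathbf 1[b_\theta(x)=j]=\sum_e\chi_e(x,j)$ for $j\in[n]$, where the sum is over the pieces of $\theta$. It follows that

$$u_\theta(x)=u(x,0)+\sum_{e\text{ piece of }\theta}\ \sum_{j=1}^n\chi_e(x,j)\big(u(x,j)-u(x,0)\big).\tag{6}$$

A piece of a type in $\Theta'$ starts at the start of a heavy ray $\ell$. It ends at the start of another heavy ray, or it ends at a heavy terminal point, or it is all of $\ell\cap\mathcal O$. So the types in $\Theta'$ have at most

$$nK^2\,(nK^2+K^2+1)\le3n^2K^4$$

distinct pieces in total. By (6), their functions $u_\theta$ span at most $1+3n^2K^4\le4n^2K^4$ dimensions.

Finally, let $\delta$ decrease to $4(K+1)\omega\le8K\omega$. Since $\Theta$ is finite, some set $\Theta'$ occurs for values of $\delta$ arbitrarily close to this limit. For that set, (5) gives $\bar\mu(\Theta\setminus\Theta')\le128n^3K^7\omega$. ∎

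### A.3 Proof of Theorem 3.3

We use two standard facts.

- **Minimax theorem** (Fan, 1953). For finitely many real-valued convex functions $F_i$ on a convex set, $\inf\max_iF_i=\max_\nu\inf\sum_i\nu_iF_i$, where $\nu$ ranges over distributions on the indices.
- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). If $\mathcal L$ is a space of functions on a finite set $E$ with $\dim\mathcal L\le m$, then some nonempty $X\subseteq E$ with $|X|\le m$ satisfies $\max_E|g|\le m\max_X|g|$ for all $g\in\mathcal L$.

Let $\epsilon=(BH/T)^{1/3}$. If $\epsilon>1$, the claimed bound exceeds $T$, so assume $\epsilon\le1$. Fix a round and its context. We show that

$$\inf_{q,\phi}\ \max_{h,\ \theta\in S_h}\Phi_{h,\theta}(q,\phi)\le\epsilon+\frac{\eta B}{8\epsilon}.\tag{7}$$

**Step 1: Duality.** Use the variables $q(x)$ and $\psi(x,j,h)=q(x)\phi(h\mid x,j)$, which range over a convex set. In these variables, $\Phi_{h,\theta}$ is a linear function plus

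$$\frac1\eta\sum_{x:\,q(x)>0}q(x)\log\frac{q(x)}{\psi(x,b_\theta(x),h)} .$$

This is finite, and it is convex by the log-sum inequality. By the minimax theorem, it suffices to fix a distribution $\nu$ on the pairs $(h,\theta)$ with $\theta\in S_h$, and to bound $\inf_{q,\phi}\mathbb E_\nu\Phi_{h,\theta}$.

Let $\mu_h$ be the conditional distribution of $\theta$ given $h$, which is $K$-sparse. Let $\bar\mu=\mathbb E_h\mu_h$. Take $\phi(\cdot\mid x,j)$ to be the posterior of $h$ given $b_\theta(x)=j$, mixed with a vanishing amount of the uniform distribution. In the limit, for each $x$,

$$\mathbb E_\nu\log\frac{\phi(h\mid x,b_\theta(x))}{\rho_t(h)}=\mathbb E_h\,\mathrm{KL}\big(D_{\mu_h}(x)\,\|\,D_{\bar\mu}(x)\big)+\mathrm{KL}(\nu_{\mathcal H}\,\|\,\rho_t),$$

where $\nu_{\mathcal H}$ is the marginal of $h$. We drop the last term, which is nonnegative, and apply Pinsker's inequality. For every $q$ this gives

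$$\inf_\phi\mathbb E_\nu\Phi_{h,\theta}\le\mathbb E_hV_{\mu_h}(\pi_h)-\mathbb E_{x\sim q}V_{\bar\mu}(x)-\frac2\eta\,\mathbb E_h\mathbb E_{x\sim q}\,\mathrm{TV}\big(D_{\mu_h}(x),D_{\bar\mu}(x)\big)^2.\tag{8}$$

**Step 2: An exploration set.** Let $X_1$ attain the maximum in the definition of $\omega(\bar\mu)$. Let $\Theta'$ be given by the dichotomy, and let $X_2$ be a barycentric spanner for $\mathcal L=\mathrm{span}\{u_\theta:\theta\in\Theta'\}$. Put

$$X=X_1\cup X_2,\qquad\zeta_h=\max_{x\in X}\mathrm{TV}\big(D_{\mu_h}(x),D_{\bar\mu}(x)\big),\qquad\zeta=\mathbb E_h\zeta_h .$$

Each $\mu_h$ is $K$-sparse, so $\zeta_h\ge\omega(\bar\mu)$.

Let $g_h=\sum_{\theta\in\Theta'}(\mu_h(\theta)-\bar\mu(\theta))\,u_\theta$, which belongs to $\mathcal L$. Let $\sigma_h=(\mu_h+\bar\mu)(\Theta\setminus\Theta')$. The function $V_{\mu_h}-V_{\bar\mu}$ is within $\sigma_h$ of $g_h$ everywhere on $E$, and its absolute value is at most $\zeta_h$ on $X_2$. Therefore

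$$\max_E|V_{\mu_h}-V_{\bar\mu}|\le m(\zeta_h+\sigma_h)+\sigma_h .$$

Because $\bar\mu$ is the mean of the $\mu_h$, we have $\mathbb E_h\sigma_h=2\bar\mu(\Theta\setminus\Theta')\le2A\,\omega(\bar\mu)\le2A\zeta$. Hence

$$\mathbb E_h\max_E|V_{\mu_h}-V_{\bar\mu}|\le\big(m+2A(m+1)\big)\zeta\le5Am\,\zeta.\tag{9}$$

**Step 3: Choice of $q$.** Let $q$ play a maximizer of $V_{\bar\mu}$ over $E$ with probability $1-\epsilon$, and a uniform element of $X$ otherwise. By (9) and Jensen's inequality, the right side of (8) is at most

$$\epsilon+5Am\,\zeta-\frac{2\epsilon}{\eta|X|}\,\zeta^2\ \le\ \epsilon+\frac{\eta\cdot25A^2m^2|X|}{8\epsilon}.$$

Since $|X|\le m+(K+1)^2$, this proves (7).

**Step 4: Summing over rounds.** Fix $h$ with $f_t\in S_h$ for all $t$. Conditionally on the past, on $z_t$ and on $f_t$, the strategy $x_t$ has distribution $q$. So (7) gives

$$\mathbb E\big[u_{f_t}(z_t,\pi_h(z_t))-u_{f_t}(z_t,x_t)\big]\le\frac1\eta\,\mathbb E\log\frac{\rho_{t+1}(h)}{\rho_t(h)}+\epsilon+\frac{\eta B}{8\epsilon}+\frac1T .$$

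The logarithms telescope to at most $\log|\mathcal H|\le H$. Our parameters satisfy $H/\eta=T\epsilon$ and $\eta B/\epsilon=\epsilon$. The sum over $t$ is therefore at most $3T\epsilon+1$. ∎

### A.4 Proofs of Theorems 3.4 and 3.5 and Corollary 3.6

Take $H=K\log(N(T+1))$. Theorem 3.2 gives $B=O(n^{12}K^{26})$, so the bound of Theorem 3.3 is $O(n^4K^9T^{2/3}\log^{1/3}(NT))$. In each setting it remains to find a hypothesis $h\in\mathcal H^\star$ with $S_h=S$ whose policy is nearly as good as every strict policy $\pi$.

*Proof of Theorem 3.4.* Let $p$ be the distribution of the followers. Let $h$ list the types in $S$, with weights $p'$ obtained by rounding $p$ so that $\mathrm{TV}(p,p')\le K/T$. By (1) and the optimality of $\pi_h$ for $p'$, every context satisfies

$$V_p(z,\pi(z))\le V_p(z,\pi_h(z))+(2K+2)/T .$$

Since $f_t$ is independent of $z_t$, replacing $\pi$ by $\pi_h$ loses at most $2K+2$ in expected total utility. ∎

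*Proof of Theorem 3.5.* Let $h$ list the types in $S$, weighted by their empirical frequencies $p$ in $f_1,\dots,f_T$. The expected total utility of any policy $\pi$ is $T\cdot\mathbb E_zV_p(z,\pi(z))$. By (1), replacing a strict $\pi$ by $\pi_h$ loses at most $2$. ∎

*Proof of Corollary 3.6.* Choose $E_z$ so that Definition 2.2 holds for every member of $\mathcal V$. Let each hypothesis also name a utility function $u^h\in\mathcal V$, and let $\pi_h$ be optimal for it. This adds $\log|\mathcal V|$ to $H$.

After each round, draw a bit whose mean is the observed payoff. Let the update rule depend on this bit as well as on the response. In $\Phi_{h,\theta}$, use $u^h$ in place of $u$ and average over the bit.

In Section A.3, replace $V_{\mu_h}$ by $V_h=\sum_\theta\mu_h(\theta)u^h_\theta$, and replace $V_{\bar\mu}$ by $\bar V=\mathbb E_hV_h$. In the divergences and in $\zeta_h$, replace the law of the response by the law of the pair (response, bit). We still have $\zeta_h\ge\omega(\bar\mu)$. We also have $|V_h-\bar V|\le\zeta_h$ on $X$, since $V_h(x)$ is the probability under $h$ that the bit is one.

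Finally, take $\mathcal L=\mathrm{span}\{u^h_\theta:h\in\mathcal H,\ \theta\in\Theta'\}$. By (6), this space is contained in the span of the products of $1,x_1,\dots,x_n$ with $1$ and with the functions $\chi_e(\cdot,j)$. Its dimension is thus at most $(n+1)(1+3n^3K^4)\le8n^4K^4$. With this value of $m$ we get $B=O(n^{18}K^{26})$, and the rest of the argument is unchanged. ∎

### A.5 Proof of Theorem 3.7

The counting argument below follows Kleinberg and Leighton (2003). The new ingredient is the pair of cancelling types.

**The game.** Let $T'=\lfloor T/d\rfloor\ge1000$, $M=\lceil T'^{1/3}\rceil$ and $\epsilon=T'^{-1/3}/12$. Let $\mathcal X=\{x\ge0:x_1+x_2+x_3\le1\}$, and define

$$u(x,1)=\frac{1+x_1}2,\qquad u(x,2)=\frac{x_2}2,\qquad u(x,3)=\frac{x_3}2,\qquad u(x,0)=0 .$$

We first describe a single context. For $i\in[M]$, *instance $i$* has the six types below, with $c=c_i=i/(4M)$. Every target $j$ that is not listed pays $-1-x_j$.

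| Type | Probability | Payoffs |
|---|---|---|
| 1 | $1/6-\epsilon$ | $3-x_1$ at target 1 |
| 2 | $1/6-\epsilon$ | $3-x_2$ at target 2 |
| 3 | $1/3$ | $3-x_3$ at target 3 |
| 4 | $1/3$ | $3-x_1$ at target 1, and $3-x_2$ at target 2 |
| 5 | $\epsilon$ | $3-(x_1-c)$ at target 1, and $3-2(x_2-c)$ at target 2 |
| 6 | $\epsilon$ | $3-2(x_1-c)$ at target 1, and $3-(x_2-c)$ at target 2 |

In *instance $0$*, types 5 and 6 instead have the payoffs of types 1 and 2. Ties are broken by index. Write $V_i$ for the leader's expected utility in instance $i$, and let $\Delta=x_2-x_1$.

**Utilities.** Direct computation gives

$$V_0(x)=\frac14+\frac{x_1+x_2+x_3}6-\frac{|\Delta|}{12}$$

when type 4 attacks target 1, and $1/6$ less when it attacks target 2. So the benchmark in instance $0$ is $5/12$, and playing $x$ there incurs regret at least $|\Delta|/12$.

Away from ties, type 5 attacks target 1 exactly when $c<x_2+\Delta$, and type 6 attacks target 1 exactly when $c>x_1-\Delta$. Let $I(x)$ be the closed interval between $x_1-\Delta$ and $x_2+\Delta$. It has length $3|\Delta|$, so it contains at most $1+12M|\Delta|$ of the points $c_i$.

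- If $c_i\notin I(x)$, then one of types 5 and 6 attacks target 1 and the other attacks target 2. Instances $i$ and $0$ have the same response distribution.
- If $c_i\in I(x)$, then the probabilities of targets 1 and 2 each change by at most $\epsilon$, and both remain at least $1/12$. The KL divergence from instance $0$ to instance $i$ is at most the $\chi^2$ divergence, which is at most $24\epsilon^2$.

Moving probability $\epsilon$ from target 2 to target 1 raises the leader's utility by $\epsilon(1-\Delta)/2\ge0$. Since $\epsilon\le1/6$, it follows that $V_i\le5/12+\epsilon/2$ everywhere. The strategies $(c_i-\tau,\ c_i+\tau,\ 1-2c_i)$ have unique best responses and approach this value as $\tau\downarrow0$. Thus in instance $i$ every round has nonnegative regret, and every round with $c_i\notin I(x_t)$ has regret at least $\epsilon/2$.

**One context.** Run any algorithm for $T'$ rounds. Let $R_i$ be its regret in instance $i$, and let $J_i$ count the rounds with $c_i\in I(x_t)$. Suppose that $R_0\le T'^{2/3}/144$. Then

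$$\bar J:=\frac1M\sum_{i=1}^M\mathbb E_0J_i\le\frac{T'}M+12\,\mathbb E_0\sum_t|\Delta_t|\le T'^{2/3}+144R_0\le2T'^{2/3}.$$

By the chain rule, the KL divergence between the transcripts in instances $0$ and $i$ is at most $24\epsilon^2\,\mathbb E_0J_i$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_{i=1}^M\mathbb E_iJ_i\le\bar J+T'\sqrt{12\epsilon^2\bar J}\le0.2\,T'+\frac{T'}{\sqrt6}\le0.61\,T' .$$

Hence $\frac1M\sum_iR_i\ge\frac\epsilon2\cdot0.39\,T'\ge T'^{2/3}/144$.

Consider the prior that picks instance $0$ with probability $1/2$, and otherwise picks a uniform $i\in[M]$. We have shown that every algorithm has expected regret at least $T'^{2/3}/288$ under this prior.

**Many contexts.** Draw an instance from this prior independently for each of $d$ contexts. The six probabilities are the same in all instances, so this defines six context-dependent types. They come from a class of size $N\le4+2(M+1)^d$.

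Present each context for $T'$ consecutive rounds, and use the last context in any remaining rounds. Feedback from the other contexts is independent of the instance in the current one, so it can be treated as part of the algorithm's randomness. The benchmark optimizes each context separately. The expected regret under the prior is therefore at least $d\,T'^{2/3}/288\ge d^{1/3}T^{2/3}/300$, and some choice of $S$ attains this. ∎

## B Appendix for Section 4: Other applications

Corollary 4.1 is a special case of Theorems 3.4 and 3.5.

*Proof of Theorem 4.2.* Rescale the leader's net utility from $[-6,1]$ to $[0,1]$. Define generic strategies and the sets $E_z$ as in Section 2, using the relative interior of $\Delta(\mathcal A_l)\times[0,6]^{n+1}$. The proofs of Theorems 3.3 to 3.5 then apply once we establish the dichotomy.

Fix a context and a belief $\bar\mu$. Call two types *equivalent* if they have the same payoff differences $w_\theta(a,j)-w_\theta(a,0)$ for all $a$ and $j$. Equivalent types respond identically to every generic strategy. For a mixed strategy $x^\circ$, define $y(\theta)\in[0,4]^n$ by

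$$y(\theta)_j=2+w_\theta(x^\circ,j)-w_\theta(x^\circ,0).$$

By avoiding finitely many hyperplanes, we can choose $x^\circ$ in the relative interior of the simplex so that $y(\theta)=y(\theta')$ only when $\theta$ and $\theta'$ are equivalent.

Suppose the leader plays $x^\circ$ with $\beta_0=3$. Action $0$ is then the unique best response exactly when $y(\theta)_j<5-\beta_j$ for all $j\in[n]$. Given $v\in[0,4]^n$, take generic bonuses $\beta_j$ slightly below $5-v_j$. This shows that $\{\theta:y(\theta)\le v\}$ is observable.

Apply Lemma A.1 with $\mathcal O=[0,4]^n$, and use part (b) with $v=4\cdot\mathbf 1$. The types mapped to heavy points form at most $K^2$ equivalence classes, and the remaining types have mass at most $4nK^4\delta$. Letting $\delta$ decrease to $4(K+1)\omega(\bar\mu)$, as in Section A.2, gives the dichotomy with $A=32nK^5$ and $m=K^2$.

Hence $B=O(n^2K^{16})$, and Theorem 3.3 with $H=K\log(N(T+1))$ gives the stated bound. ∎
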